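# Minimax Regret without Burn-In for Time-Homogeneous Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with linear function approximation at all sample sizes. Existing variance-aware algorithms attain their sharp rates only after a burn-in that is a high-degree polynomial in the dimension $d$ and the horizon $H$. For time-homogeneous linear Markov decision processes (MDPs), we propose an algorithm, `ARO`, which aggregates Bellman residuals before squaring them and never estimates a conditional variance. Its regret is $\tilde O(dH\sqrt K)$ for every number of episodes $K$. In the average-reward setting with bias span $H$, its regret is $\tilde O(d\sqrt{HT})$ for every number of steps $T$. Matching lower bounds determine the minimax regret of both problems up to logarithmic factors. `ARO` is not computationally efficient. For discounted problems with a simulator, we also give a polynomial-time algorithm with no burn-in.

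## 1 Introduction

A central question in reinforcement learning (RL) is how much data a long-horizon problem requires. In tabular MDPs, the sharp answers rest on the law of total variance: the value function fluctuates much less along a trajectory than a step-by-step bound suggests.

Min, Wang, Zhou and Gu [14] brought variance information to off-policy evaluation in linear MDPs. Their algorithm `VA-OPE` estimates the conditional variance of the value function and weights each regression sample by its inverse. The gain is available only once the weights are accurate. Their theorem needs at least order $d^2H^4/\kappa^2$ episodes, where $\kappa\le 1/d$ measures coverage.

Online learning has met the same obstacle. Variance-weighted algorithms are asymptotically optimal for time-inhomogeneous linear MDPs [2, 7], but even a recent refinement has an additive regret term of order $d^5H^4$ [25]. For time-homogeneous linear MDPs, the optimal rate was, to our knowledge, unknown even asymptotically.

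In this paper, we determine that rate and show that it holds from the first episode. Our contributions are as follows.

- We develop `ARO` (Aggregated-Residual Optimism) and prove that the minimax regret of episodic time-homogeneous linear MDPs is $\tilde\Theta(\min\{HK,dH\sqrt K\})$.
- We prove that the minimax regret of average-reward linear MDPs with bias span at most $H$ is $\tilde\Theta(\min\{T,d\sqrt{HT}\})$.
- With a simulator and $H=1/(1-\gamma)$, we compute an $\epsilon$-optimal policy for a discounted linear MDP from $\tilde O(d^2H^3/\epsilon^2)$ samples, for every $\epsilon\in(0,H]$.

The table compares regret bounds for time-homogeneous problems with rewards in $[0,1]$, omitting logarithms.

| Setting | Work | Regret |
|---|---|---|
| Episodic | Zanette et al. [22] | $dH^2\sqrt K$ |
| Episodic | Zhao et al. [25] | $d\sqrt{H^3K}+d^5H^4$ |
| Episodic | Zhang et al. [24] | $d^{5.5}H\sqrt K+d^{6.5}H$ |
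| Episodic | **Theorem 4.1** | $dH\sqrt K$ |
| Average reward | Wei et al. [19], Hong et al. [8] | $d^{3/2}H\sqrt T$ |
| Average reward | **Theorem 4.2** | $d\sqrt{HT}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. The notation $\tilde O$ hides logarithmic factors, and $C$ denotes an absolute constant.

## 2 Preliminaries

### 2.1 Markov Decision Processes

The state space $\mathcal S$ is arbitrary. The action space is finite but may be arbitrarily large. At a pair $x=(s,a)$, the agent receives a reward $r\in[0,1]$ with mean $\bar r(x)$ and moves to $s'\sim\mathbb P(\cdot\mid x)$. The law of $(r,s')$ depends only on $x$.

We write $\mathbb PV(x)$ and $\mathbb VV(x)$ for the conditional mean and variance of $V(s')$. For a function $u$ of the transition $z=(x,r,s')$, we write $\bar u(x)=\mathbb E[u(z)\mid x]$.

**Assumption 2.1 (Linear MDP [10]).** There is a known bounded map $\phi$ into $\mathbb R^d$ such that $\mathcal L=\{x\mapsto\phi(x)^\top\theta:\theta\in\mathbb R^d\}$ contains $\bar r$ and contains $\mathbb PV$ for every bounded measurable $V$.

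Choosing an Auerbach basis of $\mathcal L$ under the supremum norm, we may assume that
$$\|\phi(x)\|_\infty\le1,\qquad \|\theta\|_\infty\le\sup_x|\phi(x)^\top\theta|.\tag{1}$$

### 2.2 Learning Objectives

**Episodic setting.** Each of $K$ episodes starts at $s_0$ and lasts $H$ steps. An unknown initial distribution can be included by adding one step and one feature.

We index value functions by the number of steps remaining: $Q_0^*=0$, $V_j^*=\max_aQ_j^*$ and $Q_j^*=\bar r+\mathbb PV_{j-1}^*$. By induction, $0\le Q_j^*-Q_{j-1}^*\le1$. If $\pi_k$ is the policy in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_H^*(s_0)-V_H^{\pi_k}(s_0)\big).$$

**Average-reward setting.** The agent follows one trajectory of length $T$. We assume that, for a known integer $H\ge1$, the equations
$$\rho^*+q^*=\bar r+\mathbb Pv^*,\qquad v^*=\max_aq^*$$
have a solution with $0\le v^*\le H$. The regret is $T\rho^*-\sum_{t\le T}r_t$.

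## 3 Algorithm

### 3.1 Residual-Based Value Function Estimation

Our candidates are
$$\mathcal F=\{(f_1,\dots,f_H)\in\mathcal L^H:0\le f_j-f_{j-1}\le1\text{ for all }j\},\qquad f_0=0.$$
This set is compact and contains $Q^*$. For $f\in\mathcal F$, let $g_j=\max_af_j$, and define the Bellman residuals
$$\ell_0=0,\qquad\ell_j(z)=f_j(x)-r-g_{j-1}(s').$$
Then $|\ell_j-\ell_{j-1}|\le1$ and $\bar\ell_j\in\mathcal L$.

Least squares treats each transition as a measurement. These measurements have very different variances, which is why weights are needed. We instead treat the sum of the residuals over a batch of episodes as one measurement. For $Q^*$, the total variance of such a sum has a known bound under every policy. Hence all batches can receive the same weight.

### 3.2 The Proposed Algorithm

**Dyadic decomposition.** For $b\in[H]$, let the *width* $w(b)$ be the largest power of two dividing $b$. Define
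$$u_b=\ell_b-\ell_{b-w(b)},\qquad W_b=\{b,\dots,b+w(b)-1\}\cap[H],\qquad B_w=\{b:w(b)=w\}.$$
We have $|u_b|\le w(b)$ and $|B_w|\le H/w$. The windows $W_b$ of a given width are disjoint. Clearing the binary digits of $j$ one at a time gives
$$\ell_j=\sum_{b:\,j\in W_b}u_b.\tag{2}$$

**Confidence set.** The algorithm runs in phases. Let $\mathcal D_{m,c}$ contain the recorded transitions of phase $m$ whose number of remaining steps lies in $W_c$. Set
$$\iota=\log(32dHK/\delta),\qquad\alpha=64\iota,\qquad\beta=300\iota,\qquad n=\lceil K/d\rceil.$$
A candidate *passes* if, for every $b\in[H]$ and $w=w(b)$,
$$\sum_{z\text{ recorded in episode }k}u_b(z)^2\le\alpha wH\quad\text{for every past episode }k,\tag{3}$$
$$\sum_{\text{past phases }m}\ \sum_{c\in B_w}\Big(\sum_{z\in\mathcal D_{m,c}}u_b(z)\Big)^2\le\beta^2wHK.\tag{4}$$
Each $u_b$ is tested on all windows of its width. This is where time-homogeneity lets us share data.

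> **Algorithm 1: `ARO`.** Initialize $\Lambda_w=I$ for every width $w$. Repeat the following phase until $K$ episodes have been played.
>
> 1. Choose a passing candidate that maximizes $g_H(s_0)$, or any candidate if none passes. Set $v_c=0$ for all $c\in[H]$.
> 2. Play episodes, acting greedily for $f_j$ when $j$ steps remain. At each step, record the transition and add $\phi(x)$ to every $v_c$ with $j\in W_c$.
> 3. A step *triggers* if, after this addition, $\sum_{c\in B_w}\|v_c\|_{\Lambda_w^{-1}}^2>1$ for some $w$. After a trigger, finish the episode with no further recording or additions, and end the phase. Otherwise, end the phase after $n$ episodes.
> 4. Update $\Lambda_w\leftarrow\Lambda_w+\sum_{c\in B_w}v_cv_c^\top$ for every $w$.

## 4 Theoretical Results

### 4.1 Regret and Sample Complexity Bounds

**Theorem 4.1.** Under Assumption 2.1, for every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies
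$$\mathrm{Regret}(K)\le C\,dH\sqrt K\,\log^5(32dHK/\delta).$$

In particular, for every $\epsilon\in(0,H]$, the uniform mixture of the played policies is $\epsilon$-optimal after $\tilde O(d^2H^2/\epsilon^2)$ episodes.

**Theorem 4.2.** In the average-reward setting, under Assumption 2.1, a variant of Algorithm 1 has expected regret at most $C\,d\sqrt{HT}\log^2(2dHT)$ for every $T\ge1$.

**Proposition 4.3.** Let $d\ge4$ and $H\ge3$. Every algorithm has worst-case expected regret $\Omega(\min\{HK,dH\sqrt K\})$ in the episodic setting and $\Omega(\min\{T,d\sqrt{HT}\})$ in the average-reward setting.

The lower bounds use standard constructions [17, 21, 27] with exponentially many actions. We prove them to cover all sample sizes. Since regret never exceeds $HK$ or $T$, respectively, both upper bounds are optimal throughout, up to logarithms.

*Remark.* The proof of Theorem 4.1 uses linearity only through $Q_j^*\in\mathcal L$ and $\bar\ell_j\in\mathcal L$. It therefore also holds under linear Bellman completeness, where the second moment of a value function need not be linear.

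The dyadic decomposition also removes the burn-in from variance-weighted regression when a simulator is available.

**Theorem 4.4.** Consider a $\gamma$-discounted linear MDP with $N$ state-action pairs and known rewards, and let $H=1/(1-\gamma)$. Suppose that $\mathbb P(\cdot\mid x)$ can be sampled at any $x$. For every $\epsilon\in(0,H]$, an algorithm using
$$d\,\min\{d,\log 2N\}\,\frac{H^3}{\epsilon^2}\cdot\mathrm{polylog}(d,H,1/\epsilon,1/\delta)$$
samples returns, with probability at least $1-\delta$, a stationary policy with $\|V^*-V^\pi\|_\infty\le\epsilon$. It uses $\mathrm{poly}(N,d,H,1/\epsilon,\log(1/\delta))$ arithmetic operations.

### 4.2 Overview of the Proof Technique

Write $\bar u_b=\phi^\top\theta_b$. By (2), the Bellman error accumulated during a phase is
$$\sum_{\text{steps}}\bar\ell_j(x)=\sum_{b\in[H]}v_b^\top\theta_b.\tag{5}$$
We bound it in three steps.

First, for $Q^*$, the increment $u_b$ has total variance $O(wH)$ per episode under any policy. A step-by-step bound would give $w^2H$. Thus $Q^*$ satisfies (3).

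Second, we control the noise in all batch sums jointly. The covering cost $\tilde O(d)$ is paid once, and it multiplies the variance of a single batch, which is $\tilde O(wHK/d)$. Thus every passing candidate has $\|\theta_b\|_{\Lambda_w}^2=\tilde O(wHK)$.

Third, there are at most $H/w$ increments of width $w$. By Cauchy–Schwarz, (5) is $\tilde O(H\sqrt K)$ until a trigger occurs. There are only $\tilde O(d)$ phases.

## 5 Related Work

**Variance-aware RL.** The use of total variance follows Azar et al. [3]. Variance weighting was developed for linear mixture MDPs in [27], for off-policy evaluation in [14], and for online linear MDPs in [2, 7, 25]. Zhou and Gu [26] obtained the analogue of Theorem 4.1 for linear mixture MDPs, where the entire transition kernel has $d$ unknown parameters.

The closest result for linear MDPs is by Zhang et al. [24]. They also exploit the slow variation of $V_j^*$ in $j$, and they allow the weaker assumption that only the total reward is bounded.

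**Average Bellman errors.** Elimination by average Bellman errors is due to Jiang et al. [9]. Du et al. [5] constrain the sum of their squares, and (4) is a constraint of that type. We also borrow global optimism [9, 22], determinant-based switching and the method of mixtures [1], and the standard prefix decomposition [6]. The new ingredients are the variance test on dyadic increments, their aggregation across steps, and the joint concentration argument.

**Burn-in.** Burn-in has been removed for tabular MDPs [13, 23], and for linear MDPs with a simulator and anchor states [18]. Without anchors, Kitamura et al. [12] matched the simulator lower bound of Weisz et al. [20] for small $\epsilon$. Theorem 4.4 builds on their weighted designs, the variance estimator of [14], variance-reduced and truncated value iteration [15, 11], and nested reference points [28].

## 6 Conclusion and Future Work

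We determined the minimax regret of episodic and average-reward time-homogeneous linear MDPs at every sample size, up to logarithmic factors.

Several questions are not settled here. Step 1 of `ARO` is a nonconvex optimization, and we do not know an efficient online algorithm with the same guarantee. Our episodic analysis also does not cover adversarial initial states or rewards bounded only in total. Finally, it does not remove the burn-in from the time-inhomogeneous rate $d\sqrt{H^3K}$.

## A Proof of the Episodic Regret Bound

If $K<d^2$, the regret is at most $HK\le dH\sqrt K$. We therefore assume $K\ge d^2$. A property of a step is *predictable* if it is determined by the past and the current pair $x$.

### A.1 Step 1: Total Variance of an Increment

**Lemma A.1.** Suppose that $U,U':\mathcal S\to[0,H]$ satisfy $\mathbb PU(s,a)\le U(s)+1$ and $\mathbb PU'(s,a)\le U'(s)+1$. Suppose also that $D=U-U'$ takes values in $[0,w]$, where $w\le H$. Then, from any history and under any policy, the expected sum of $\mathbb VD$ over at most $H$ consecutive steps of a trajectory is at most $5wH$.

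*Proof.* Let $\Gamma(x)=1+U(s)-\mathbb PU(x)$, and define $\Gamma'$ likewise. Both are nonnegative, and $D(s)-\mathbb PD(x)=\Gamma(x)-\Gamma'(x)$. Lemma E.1 with $\gamma=1$ gives
$$\mathbb VD(x)\le\mathbb PD^2(x)-D(s)^2+2w\Gamma(x).$$
In expectation, the first two terms telescope to at most $w^2$, and the sum of $\Gamma$ telescopes to at most $2H$. ∎

### A.2 Step 2: Joint Concentration of Batch Sums

**Lemma A.2.** Let $\mathcal U$ be a class of functions of $z$ bounded in absolute value by $R\in[1,3H]$. Suppose that $\mathcal U$ contains a $1/(HK)$-net of itself, in the supremum norm, of size at most $e^{8d\iota}$. Assign recorded steps predictably to disjoint blocks, each contained in one phase.

With probability at least $1-3Ke^{-2\iota}$, the following holds at all times. Every $u\in\mathcal U$ whose recorded sum of squares is at most $\alpha RH$ in each episode satisfies
$$\sum_{\text{blocks }\mathcal D}\Big(\sum_{z\in\mathcal D}\big(u(z)-\bar u(x)\big)\Big)^2\le\beta^2RHK.$$

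*Proof.* Let $y=10d\iota$ and $\nu=12\alpha RHn+4R^2y$. For each net element, apply Lemma E.3(i) to the blocks. Apply Lemma E.3(ii) to the recorded steps of each phase, and to all recorded steps together. The total failure probability is at most $(K+2)e^{8d\iota-y}\le3Ke^{-2\iota}$.

Given $u$ as in the statement, let $u'$ be a nearest net element. Its sum of squares in each episode is at most $\alpha RH+2R/K\le2\alpha RH$. By Lemma E.3(ii), the variation terms of $u'$ satisfy
$$Z_{\mathcal D}\le\nu\ \text{ for every block},\qquad\sum_{\mathcal D}Z_{\mathcal D}\le12\alpha RHK+4R^2y.$$
Lemma E.3(i) bounds the sum of squared block noises of $u'$ by
$$4\nu y+24\alpha RHK+8R^2y\le(61440+4800+1536+240)\iota^2RHK\le(261\iota)^2RHK.$$
Here we used $n\le2K/d$, $d^2\le K$ and $R\le3H$.

There are at most $HK$ steps, so replacing $u'$ by $u$ changes the vector of block noises by at most $2$ in Euclidean norm. Since $\beta=300\iota$, the claim follows. ∎

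Call a phase *good* if, at its start, $Q^*$ passes and the chosen candidate satisfies
$$\|\theta_b\|_{\Lambda_{w(b)}}^2\le5\beta^2w(b)HK\quad\text{for all }b.\tag{6}$$

**Lemma A.3.** With probability at least $1-\delta/2$, every phase is good.

*Proof.* Fix $b$, and let $w=w(b)$. For $Q^*$, put $D=V^*_{b-1}-V^*_{\max\{b-w-1,0\}}$. Then
$$u_b(z)=\mathbb PD(x)-D(s')+\mathbf 1\{b=w\}\,(\bar r(x)-r).$$
Hence $\bar u_b=0$ and $\mathbb E[u_b^2\mid x]\le2\mathbb VD(x)+1/2$.

Lemma A.1 applies because $\mathbb PV_j^*\le Q_{j+1}^*\le V_j^*+1$. From any point of an episode, the expected remaining sum of $u_b^2$ is therefore at most $11wH$. Each term is at most $w^2\le wH$. By Lemma E.2, the sum over the episode exceeds $34\lceil\iota\rceil wH\le\alpha wH$ with probability at most $e^{-\iota}$. Thus $Q^*$ satisfies (3) throughout, except with probability $HKe^{-\iota}$.

For a general candidate, $u_b$ depends on at most four components of $f$, and is $1$-Lipschitz in each. The volume bound in dimension $4d$ gives an internal $1/(HK)$-net of size at most $(1+8H^2K)^{4d}\le e^{8d\iota}$. Apply Lemma A.2 for each $b$, with $R=w$ and blocks $\mathcal D_{m,c}$ for $c\in B_w$. The failure probabilities so far sum to at most $HKe^{-\iota}+3HKe^{-2\iota}\le\delta/2$.

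On the remaining event, $Q^*$ satisfies (4), because $\bar u_b=0$. For any passing candidate, (4), Lemma A.2 and the triangle inequality give
$$\sum_m\sum_{c\in B_w}\Big(\sum_{z\in\mathcal D_{m,c}}\phi(x)^\top\theta_b\Big)^2\le4\beta^2wHK.$$
Finally, (1) gives $\|\theta_b\|_2^2\le dw^2\le\beta^2wHK$. Adding these inequalities proves (6). ∎

### A.3 Step 3: Proof of Theorem 4.1

**Number of phases.** There are at most $\log_2(2H)\le1.5\iota$ widths. A trigger at width $w$ at least doubles $\det\Lambda_w$, since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$.

By (1), $\operatorname{tr}\Lambda_w\le d(1+H^2K^2)$. Each width therefore triggers at most $d\log_2(1+H^2K^2)\le3d\iota$ times. At most $d+1$ phases end without a trigger. Hence there are always at most $M=7d\iota^2$ phases.

**Error within a phase.** Call a step *regular* if it is recorded and does not trigger. This property is predictable, and the regular steps form an initial segment of the phase.

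In a good phase, (5) and (6) show that every initial segment of regular steps satisfies
$$\Big|\sum\bar\ell_j(x)\Big|\le\sum_w\Big(\sum_{b\in B_w}\|v_b\|_{\Lambda_w^{-1}}^2\Big)^{1/2}\Big(\frac Hw\cdot5\beta^2wHK\Big)^{1/2}\le\tau,$$
where $\tau=4\iota\beta H\sqrt K$. The sum over any consecutive regular steps of that phase is therefore at most $2\tau$.

**Regret.** Greedy actions satisfy $\ell_j(z)=g_j(s)-r-g_{j-1}(s')$. Telescoping within an episode gives
$$g_H(s_0)-\sum r\le\sum_{\text{regular}}\ell_j(z)+H\,\mathbf 1\{\text{the episode triggers}\}.$$

Let $Y_k$ be $V_H^*(s_0)-V_H^{\pi_k}(s_0)$ if episode $k$ belongs to a good phase, and zero otherwise. Then $Y_k\in[0,H]$. Goodness is determined at the start of a phase and implies $g_H(s_0)\ge V_H^*(s_0)$.

By predictability, we may replace $\ell_j$ by $\bar\ell_j$ when taking conditional expectations. Thus, for every $k$,
$$\mathbb E\Big[\sum_{k'>k}Y_{k'}\ \Big|\ \text{the first }k\text{ episodes}\Big]\le M(2\tau+H).$$
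By Lemma E.2, with probability at least $1-e^{-\iota}$,
$$\sum_kY_k\le\lceil\iota\rceil\big(3M(2\tau+H)+H\big)\le C\,dH\sqrt K\,\iota^5.$$
On the event of Lemma A.3, this sum is the regret. ∎

## B Proof of the Average-Reward Regret Bound

Cut the trajectory into $K=\lceil T/H\rceil$ consecutive episodes of length at most $H$, without resets. If $K<d^2$ or $T<H$, the trivial bound $T$ suffices. Otherwise, set $\delta=1/(2T)$ and $R=3H$.

**The algorithm.** A candidate is a pair $(\rho,f)\in[0,1]\times\mathcal L$ with $-1\le f\le H+1$ and $0\le g\le H$, where $g=\max_af$. Since $1=\mathbb P1\in\mathcal L$, the pair $(\rho^*,q^*)$ is a candidate. There is a single residual,
$$u(z)=\rho+f(x)-r-g(s'),\qquad|u|\le R,\qquad\bar u=\phi^\top\theta.$$
Run Algorithm 1 with one vector $v$, one matrix $\Lambda$, and one window containing all steps. Use (3) and (4) with $R$ in place of $w$. Choose a passing candidate with the largest $\rho$, and act greedily for $f$.

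**Confidence.** We have $\mathbb Pv^*\le v^*+1$, so Lemma A.1 applies with $U=v^*$ and $U'=0$. For the true candidate, the expected remaining sum of $u^2$ in an episode is at most $11H^2$, and each term is at most $9H^2$. By Lemma E.2, it satisfies (3) throughout, except with probability $Ke^{-\iota}$.

The residual class has an internal net of size at most $(1+12H^2K)^{d+1}\le e^{8d\iota}$. Apply Lemma A.2 with one block per phase. As in Lemma A.3, with probability at least $1-\delta$, every phase has
$$\rho\ge\rho^*,\qquad\|\theta\|_\Lambda^2\le4\beta^2RHK+dR^2\le16\beta^2H^2K.$$
Call a phase with these two properties good.

**Regret.** The determinant argument gives at most $3d\iota+d+1\le5d\iota$ phases. In a good phase, the regular steps are consecutive, so
$$\sum_{\text{regular}}(\rho^*-r)\le\sum_{\text{regular}}u(z)+H,\qquad\sum_{\text{regular}}\bar u(x)\le4\beta H\sqrt K.$$
At most $H$ steps of the phase are not regular. Phases that are not good contribute at most $\delta T$ in expectation. By predictability, the expected regret is at most
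$$5d\iota\,(4\beta H\sqrt K+2H)+\delta T.$$
Since $K\le2T/H$, this proves Theorem 4.2. ∎

## C Proof of the Lower Bounds

Both constructions have actions $a\in\{\pm1\}^m$, a uniformly random parameter $\sigma\in\{\pm1\}^m$, and one state where the action matters. At that state the features are $(1,a)$. Every other state has its own indicator feature.

Let $X\le X_{\max}$ count visits to the decision state, and let $X_i^\sigma$ count those with $a_i\ne\sigma_i$. If $\sigma'$ differs from $\sigma$ only in coordinate $i$, then $X_i^\sigma+X_i^{\sigma'}=X$. Therefore
$$\mathbb E_\sigma X_i^\sigma+\mathbb E_{\sigma'}X_i^{\sigma'}\ge\mathbb E_\sigma X-X_{\max}\,\mathrm{TV},\tag{7}$$
where TV is the total variation distance between the laws of the two histories. We bound it by Pinsker's inequality and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

**Episodic setting.** Let $m=d-3$ and $\xi=\min\{1/(4m),1/(7\sqrt K)\}$. From $s_0$, action $a$ leads with probability $1/2+\xi\sigma^\top a$ to an absorbing state with reward one. Otherwise it leads to a second absorbing state. All other rewards are zero.

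Here $X=K$ and $\mathrm{TV}\le\xi\sqrt{11K}\le1/2$. By (7), the average of $X_i^\sigma$ is at least $K/4$. Each incorrect coordinate costs $2\xi(H-1)$. The average regret is therefore at least $m\xi(H-1)K/2$.

**Average-reward setting.** Let $m=d-2$ and $\xi=\min\{1/(2m),\sqrt{H/(200T)}\}$. The states are $0$ and $1$, the reward equals the state, and the initial state is $0$. The chain moves from $0$ to $1$ with probability $p_a=(1+\xi\sigma^\top a)/H$, and returns with probability $1/H$.

The optimality equations have the solution $v^*(0)=0$ and $v^*(1)=1/(p_\sigma+1/H)\in[0.4H,H]$. Telescoping shows that the expected regret is at least $\mathbb E\sum_t(v^*(s_t)-q^*(x_t))$. Each incorrect coordinate contributes at least $0.8\xi$ to this sum.

By induction, $\Pr(s_t=0)\ge0.4$. Also $\mathrm{TV}\le\xi\sqrt{8T/H}\le0.2$. By (7), the average regret is at least $0.08m\xi T$. This proves Proposition 4.3. ∎

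## D Proof of the Simulator Bound

### D.1 Variance-Weighted Regression

**Lemma D.1.** Given $D:\mathcal S\to[0,\Delta]$ and $n\ge1$, one can use $d\min\{d,\log2N\}\,n\cdot\mathrm{polylog}(d,n,1/\delta)$ fresh samples to compute a function $\widehat{\mathbb P}D$ such that, with probability at least $1-\delta$,
$$0\le\mathbb PD-\widehat{\mathbb P}D\le\sqrt{\mathbb VD/n}+\Delta/n\quad\text{everywhere}.$$

*Proof.* Rescale so that $\Delta=1$. We maintain a function $\sigma^2\ge\mathbb VD+1/n$, starting from $\sigma^2=2$, for $G=\lceil\log_2(2n)\rceil+1$ rounds. Let $y=\min\{d\log5,\log N\}+\log(4G/\delta)$ and $M=20000\,dyn$.

In each round, set $\tilde\phi=\phi/\sigma$. For any finite spanning set in $\mathbb R^d$, a design supported on $O(d\log2d)$ points with maximum leverage at most $2d$ is computable in polynomial time [16]. Compute such a design for $\tilde\phi$. Sample each support point $M$ times its weight, rounded up. The resulting Gram matrix $\Lambda$ satisfies $\|\tilde\phi(x)\|_{\Lambda^{-1}}^2\le2d/M$ for all $x$.

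Regress both $D(s')$ and $D(s')^2$ on $\phi$ with weights $\sigma^{-2}$. In either regression, the noise $\xi_i$ after division by $\sigma$ has variance at most $4$ and magnitude at most $\sqrt n$. For a fixed unit vector $v$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$\Big|\sum_iv^\top\Lambda^{-1/2}\tilde\phi_i\,\xi_i\Big|\le\sqrt{8y}+y\sqrt{2dn/M}\le4\sqrt y.$$
Take a union bound over either the $N$ prediction directions or a $1/2$-net of the sphere of size $5^d$, whichever is smaller. Both fitted functions $\hat m_1,\hat m_2$ then have error at most $8\sigma\sqrt{2dy/M}\le\sigma/(12\sqrt n)$.

Clip $\hat m_1$ to $[0,1]$, and put
$$\sigma_{\rm new}^2=\big(\hat m_2-\hat m_1^2+\sigma/(4\sqrt n)\big)_++1/n.$$
Then $\mathbb VD+1/n\le\sigma_{\rm new}^2\le\mathbb VD+5/(4n)+\sigma^2/4$. In the last round, we therefore have $\sigma^2\le4(\mathbb VD+1/n)$. Return $\hat m_1-\sigma/(12\sqrt n)$. ∎

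Below, we divide the failure probability among all calls and assume that they all succeed.

### D.2 Halving the Error

It is convenient to minimize costs.

**Lemma D.2.** Let $c\ge0$ be a known cost function whose optimal discounted cost $J^*$ is at most $u$. Using calls to Lemma D.1 whose parameters $n$ sum to $O(H\log^32H)$, one can compute $J\ge0$ with
$$J(s)\le c(x)+\gamma\mathbb PJ(x)\ \text{ for all }x=(s,a),\qquad J^*-u/2\le J\le J^*.$$

*Proof.* Add a dummy action that stays at the current state and costs $\eta=u/H$. This leaves $J^*$ unchanged, because $\eta+\gamma J^*\ge J^*$.

Let $T=\lceil2H\rceil$, and use the windows of Section 3.2 on $[T-1]$. Let $p$ be the number of widths and $L=80p$. Starting from $J_0=0$, for $k=0,\dots,T-1$ set
$$Q_k=c+\gamma\sum_{b:\,k\in W_b}\widehat{\mathbb P}D_b,\qquad J_{k+1}=\max\{J_k,\min_aQ_k\},$$
where $D_b=J_b-J_{b-w(b)}$. Each $\widehat{\mathbb P}D_b$ is computed once, with $n=L^2w(b)$. For the dummy action we use its exact value.

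The dummy action ensures $0\le J_{k+1}-J_k\le\eta$, so $0\le D_b\le\Delta_b:=w(b)\eta$. Since the estimates are lower bounds, $E_k:=c+\gamma\mathbb PJ_k-Q_k\ge0$. Induction then gives $\Gamma_k:=c+\gamma\mathbb PJ_k-J_k\ge0$, and hence $J_k\le J^*$. Lemma D.1 and the AM–GM inequality give
$$E_k\le\frac1L\sum_{b:\,k\in W_b}\Big(\frac{\gamma^2\mathbb VD_b}{\Delta_b}+\eta\Big).\tag{8}$$

Start at any state $s$, and take actions minimizing $Q_{T-1},Q_{T-2},\dots,Q_0$ in turn. Let $\langle h\rangle_k$ be $\gamma^{T-1-k}$ times the expectation of $h$ at the step that uses $Q_k$. Put $Z=\sum_k\langle E_k\rangle_k$. At that step,
$$c+\gamma\mathbb PJ_k\le J_{k+1}+E_k.\tag{9}$$
Telescoping yields $J^*(s)-J_T(s)\le Z+\gamma^Tu\le Z+u/4$.

It remains to bound $Z$. Fix $b$, and let $a=b-w(b)$ and $Z_b=\sum_{k\in W_b}\langle E_k\rangle_k$. By (9), along the trajectory,
$$\Gamma_a\le(J_{k+1}-J_a)-\gamma\mathbb P(J_k-J_a)+E_k.$$
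Telescoping over $W_b$ gives $\sum_{k\in W_b}\langle\Gamma_a\rangle_k\le2\Delta_b+Z_b$. Since $D_b-\gamma\mathbb PD_b=\Gamma_a-\Gamma_b\le\Gamma_a$, Lemma E.1 implies
$$\sum_{k\in W_b}\langle\gamma^2\mathbb VD_b\rangle_k\le5\Delta_b^2+2\Delta_bZ_b.$$
Substitute this into (8), and sum over the disjoint windows of each width. We obtain
$$Z\le\frac pL(6T\eta+2Z)\le\frac{18u+2Z}{80},$$
so $Z\le u/4$. Return $J_T$. The parameters $n$ sum to at most $L^2Tp$. ∎

### D.3 Proof of Theorem 4.4

Let $c_0=1-\bar r$, $u_i=2^{-i}H$, $m=\lceil\log_2(4H^2/\epsilon)\rceil$ and $\lambda=\epsilon/(6mH)$. For $i=0,\dots,m-1$, apply Lemma D.2 to $(c_i,u_i)$, and call its output $F_i$. Estimate $\mathbb PF_i$ by Lemma D.1 with $n=H/\lambda^2$, and set
$$c_{i+1}=\big(c_i+\gamma\widehat{\mathbb P}F_i-F_i\big)_+,\qquad E_i=c_i+\gamma\mathbb PF_i-F_i-c_{i+1}.$$
Then $0\le E_i\le\gamma(\mathbb PF_i-\widehat{\mathbb P}F_i)$.

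Replacing $c_i$ by $c_i+\gamma\mathbb PF_i-F_i$ subtracts $F_i$ from the cost of every policy. Since $E_i\ge0$, the optimal cost for $c_{i+1}$ is at most $u_i/2=u_{i+1}$. Thus every call is valid.

Return $\pi(s)\in\arg\min_ac_m(s,a)$, for which $c_m(s,\pi(s))\le u_m\le\epsilon/(4H)$. For $h\ge0$, write $\|h\|_\pi=\max_s\mathbb E^\pi_s\sum_{t\ge0}\gamma^th(x_t)$. Let $Z=\epsilon/4+\sum_i\|E_i\|_\pi$. We have
$$c_i+\gamma\mathbb P\sum_{l\ge i}F_l-\sum_{l\ge i}F_l=c_m+\sum_{l\ge i}E_l\ge0.$$
Thus $\sum_{l\ge i}F_l$ is at most the optimal cost for $c_i$, and the cost of $\pi$ exceeds this sum by at most $Z$. Taking $i=0$ shows that $\pi$ is $Z$-optimal. For every $i$, it also follows that $\|c_i\|_\pi\le2H+Z$.

Since $F_i-\gamma\mathbb PF_i\le c_i$ and $0\le F_i\le H$, Lemma E.1 gives $\|\gamma^2\mathbb VF_i\|_\pi\le2H(2H+Z)$. By Lemma D.1 and Cauchy–Schwarz,
$$\|E_i\|_\pi\le\lambda\sqrt{2H(2H+Z)}+H\lambda^2\le\lambda(3H+Z/2).$$
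Therefore $Z\le3\epsilon/4+Z/12$, and so $Z\le\epsilon$.

The parameters $n$ of all calls sum to $\tilde O(H+H^3/\epsilon^2)$. This is $\tilde O(H^3/\epsilon^2)$ because $\epsilon\le H$. Every operation is a design computation, a regression, or an update of a table of size $N$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** For $D:\mathcal S\to[0,\Delta]$, $\gamma\in(0,1]$ and $x=(s,a)$,
$$\gamma^2\mathbb VD(x)\le\gamma\mathbb PD^2(x)-D(s)^2+2\Delta\big(D(s)-\gamma\mathbb PD(x)\big)_+.$$

*Proof.* Write $\gamma^2\mathbb VD=\gamma^2\mathbb PD^2-(\gamma\mathbb PD)^2$. Add and subtract $D(s)^2$, factor the difference of squares, and use $\gamma^2\le\gamma$. ∎

**Lemma E.2.** Let $Y_t\in[0,y]$ be a finite sequence adapted to $(\mathcal G_t)$. Suppose that $\mathbb E[\sum_{t'>t}Y_{t'}\mid\mathcal G_t]\le G$ for all $t\ge0$. Then, for every integer $m\ge1$,
$$\Pr\Big(\sum_tY_t>m(3G+y)\Big)\le3^{-m}.$$

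*Proof.* End a run whenever the sum since the previous run exceeds $3G$. By Markov's inequality at the stopping time where a run starts, it is completed with conditional probability at most $1/3$. If fewer than $m$ runs are completed, the total is at most $m(3G+y)$. ∎

The last lemma combines a standard self-normalized supermartingale [4] with the method of mixtures.

**Lemma E.3.** Fix a function $u$ with $|u|\le R$, and fix $\nu,y>0$. Each of the following holds with probability at least $1-e^{-y}$.

(i) Assign steps predictably to finitely many disjoint blocks, and define the running sums
$$M_{\mathcal D}=\sum_{z\in\mathcal D}\big(u(z)-\bar u(x)\big),\qquad Z_{\mathcal D}=2\sum_{z\in\mathcal D}\big(u(z)^2+\mathbb E[u^2\mid x]\big).$$
Whenever all $Z_{\mathcal D}\le\nu$, we have $\sum_{\mathcal D}M_{\mathcal D}^2\le4\nu y+2\sum_{\mathcal D}Z_{\mathcal D}$.

(ii) For a given predictable selection of steps, $\sum\mathbb E[u^2\mid x]\le2\sum u(z)^2+2R^2y$ at all times.

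*Proof.* For (i), the inequality $e^{t-t^2/2}\le1+t+t^2/2$ implies that a centered variable $\xi$ satisfies
$$\mathbb E\exp\big(\lambda\xi-\lambda^2(\xi^2+\mathbb E\xi^2)/2\big)\le1.$$
For $\xi=u-\bar u$, we have $\xi^2+\mathbb E[\xi^2\mid x]\le2u^2+2\mathbb E[u^2\mid x]$. Hence $\prod_{\mathcal D}\exp(\lambda_{\mathcal D}M_{\mathcal D}-\lambda_{\mathcal D}^2Z_{\mathcal D}/2)$ is a supermartingale.

Integrate over independent $\lambda_{\mathcal D}\sim\mathcal N(0,1/\nu)$, and apply Ville's inequality. With probability at least $1-e^{-y}$, at all times,
$$\sum_{\mathcal D}\frac{M_{\mathcal D}^2}{\nu+Z_{\mathcal D}}\le2y+\sum_{\mathcal D}\log\Big(1+\frac{Z_{\mathcal D}}\nu\Big).$$
The claim follows from $\nu+Z_{\mathcal D}\le2\nu$ and $\log(1+t)\le t$.

For (ii), the inequality $e^{-t}\le1-t/2$ on $[0,1]$ shows that $\exp\big(\sum(\mathbb E[u^2\mid x]/2-u^2)/R^2\big)$ is a supermartingale. Apply Ville's inequality. ∎
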